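# No Batch Alternative to EM for Gaussian Mixture Models: A Tight Worst-Case Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether any batch method can be guaranteed to fit a Gaussian mixture model (GMM) in fewer passes over the data than Expectation Maximization (EM). Riemannian, quasi-Newton and extrapolation methods often need fewer passes in practice. We prove that none of them has a better worst-case rate. EM is known to reach relative stationarity $\varepsilon$ within $\lceil 1/\varepsilon\rceil$ passes on every instance. We show that every batch method needs $\Omega(1/\varepsilon)$ passes on some two-component instance of dimension $\mathrm{poly}(1/\varepsilon)$. In each pass the method may average polynomially many functions of its choice, including all derivatives of the likelihood up to any fixed order. The bound holds for deterministic methods with exact averages, and for randomized methods at any inverse polynomial precision. On our instances EM essentially reaches the global maximum in $T$ passes, and no method is ever ahead of it by more than $o(T)$ iterations.

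## 1 Introduction

A GMM on $\mathbb R^d$ has density $p_\theta=\sum_j\beta_j\,\mathcal N(\mu_j,\Sigma_j)$. Fitting it to data with distribution $P$ means maximizing
$$L(\theta):=\mathbb E_P\log p_\theta(x)\tag{1.1}$$
over the weights, means and covariances. For a finite sample, $P$ is the empirical distribution, and a penalty keeps the objective bounded.

The default solver is EM [9], and whether something better exists has been argued for four decades. Redner and Walker [22] favored Newton-type methods, while Xu and Jordan [29] defended EM. Hosseini and Sra [15] merged each mean and covariance into one positive definite matrix. They found that Riemannian conjugate gradients and LBFGS then need fewer evaluations than EM on several data sets. Can such an advantage be proved for all data?

The guarantee to beat is due to Kunstner, Kumar and Schmidt [19]. Let $\Delta=\sup L-L(\theta_0)$ be the initial gap, and let $G(\theta)$ be the amount by which one EM step from $\theta$ increases its surrogate. Then one of the first $T$ iterates satisfies $G\le\Delta/T$. This bound involves neither the dimension nor any smoothness constant.

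**Difficulties and Motivation.** There is good reason to expect a better rate. The likelihood is analytic, and when the Hessian is Lipschitz, cubic regularization drives the squared gradient norm down at rate $T^{-4/3}$ [2].

Existing lower bounds do not exclude such a rate here. Their hard functions are designed freely, whereas in (1.1) one can only design the data. Data are also hard to hide. A single gradient contains a full matrix of second moments, and higher derivatives contain higher moments.

Our construction adds $T$ small groups of outliers to two Gaussian clusters. When the first component captures a group, its covariance stretches just far enough to capture the next. EM therefore advances by one group per pass. We then perturb the second cluster so that it cancels the effect of each later group on any average computed too early. No method can skip ahead, because it cannot see where to go.

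**Contributions.**

- We prove that the rate $\Delta/T$ is optimal, up to an absolute constant, among all deterministic methods that compute polynomially many exact averages per pass. These include Riemannian LBFGS, trust-region and tensor methods, extrapolated EM, and parallel multistart.
- We prove the same bound for randomized methods at any inverse polynomial precision.
- For first-order methods with inexact averages, we obtain it with equal weights, a nearly constant gap, and the Riemannian gradient norm of [15]. The inexact results extend to the penalized likelihood of a finite sample.
- On the hard instances EM is optimal even in the leading constant. It needs $T$ passes to become nearly stationary, and every method needs at least $T-1$.

### 1.1 Related work

Accelerated versions of EM use quasi-Newton updates [16], extrapolation [25] and Riemannian geometry [15, 24]. Lower bounds are known for EM and gradient EM on particular mixtures [3, 13, 30], and for Lloyd's algorithm [26]. These concern specific algorithms, and in some singular models a different algorithm is locally much faster [27]. We know of no earlier tight bound for the GMM likelihood that applies to all batch methods.

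The closest results in optimization concern abstract function classes. Carmon et al. [5] determine the complexity of finding stationary points of smooth functions. Dragomir et al. [12] show that mirror descent, of which EM is an instance, is optimal for relatively smooth convex problems. Negative curvature also obstructs acceleration [6, 14]. From [5, 21] we take the scheme of revealing a randomly rotated chain one direction at a time.

Our access model is a vector-valued form of statistical queries [18], where adaptivity is known to help [1, 7]. Hiding a direction by matching Gaussian moments is due to Diakonikolas, Kane and Stewart [11], and estimating the Hermite expansion degree by degree follows [10]. Our use of Auerbach bases is borrowed from $\ell_1$ sampling [8].

## 2 Background on EM and the lifted likelihood

For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. We identify measures with their densities and write $[t]=\{1,\dots,t\}$.

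### 2.1 The lifted parametrization

Following [15], put $y=(x,1)\in\mathbb R^{d+1}$, and for $S\succ0$ define
$$\phi_S(x):=e^{1/2}(2\pi)^{-d/2}(\det S)^{-1/2}\exp\bigl(-\tfrac12y^TS^{-1}y\bigr).$$
If the last diagonal entry $\sigma$ of $S$ equals 1, then $\phi_S$ is the Gaussian density with $\mathbb E\,yy^T=S$. In general it is a Gaussian density multiplied by $\sigma^{-1/2}e^{(1-1/\sigma)/2}\le1$.

We use parameters $\theta=(\beta_j,S_j)_{j=1,2}$, with positive weights summing to one, and set $p_\theta=\sum_j\beta_j\phi_{S_j}$. This family contains the ordinary mixtures and has the same supremum of $L$. Our results therefore cover both formulations.

Define the congruence-invariant quantities
$$D(S',S):=\tfrac12\bigl[\operatorname{tr}(S^{-1}S')-\log\det(S^{-1}S')-d-1\bigr],\qquad \rho(S',S):=\|S'^{1/2}S^{-1}S'^{1/2}-I\|.$$
If $Q$ is Gaussian with $\mathbb E_Qyy^T=S'$, then $\mathbb E_Q\log(Q/\phi_S)=D(S',S)$. Comparing eigenvalues gives
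$$D\ge\tfrac18\min(\rho^2,\rho),\qquad\text{and}\qquad D\le\rho^2\ \text{ if }\rho\le\tfrac12.\tag{2.1}$$
With $\psi(M):=\frac12[\operatorname{tr}M-\log\det(I+M)]$, we also have the identity
$$D(I+M,S)=D(I,S)-\tfrac12\langle I-S^{-1},M\rangle+\psi(M).\tag{2.2}$$

### 2.2 The rate of EM

Let $P$ have a density and finite second moments. With responsibilities $w_j=\beta_j\phi_{S_j}/p_\theta$, the EM update $\theta^+$ is
$$\beta_j^+=\mathbb E_Pw_j,\qquad S_j^+=\mathbb E_P[w_jyy^T]/\beta_j^+.$$
Set
$$\mathcal D(\theta',\theta):=\sum\nolimits_j\beta_j'\bigl[\log(\beta_j'/\beta_j)+D(S_j',S_j)\bigr],\qquad G(\theta):=\mathcal D(\theta^+,\theta).$$
The function $G$ vanishes exactly at stationary points. In the metric of [15], the $S_j$-block of the Riemannian gradient $\nabla L$ is $\frac12\beta_j^+(S_j^+-S_j)$, and its norm is $\frac12\beta_j^+\rho(S_j^+,S_j)$.

**Proposition 1** (Kunstner et al. [19]). *The EM iterates $\theta_t$ have nondecreasing likelihood and satisfy $\min_{t<T}G(\theta_t)\le\Delta/T$.*

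*Proof.* By Jensen's inequality,
$$L(\theta^+)-L(\theta)\ge\mathbb E_P\sum\nolimits_jw_j\log\frac{\beta_j^+\phi_{S_j^+}}{\beta_j\phi_{S_j}}=G(\theta).$$
Sum over the iterations. ∎

### 2.3 Gaussian polynomials

We need three standard facts. Let $F$ be a nonzero polynomial of degree at most $s$ in a Gaussian vector.

- **(G1)** $\|F\|_4\le C_s\|F\|_2$, and $\Pr(|F|>t\|F\|_2)\le C_s\exp(-c_st^{2/s})$ [17].
- **(G2)** If $s=2$, then $\Pr(|F|\le t\|F\|_2)\le C\sqrt t$ [4].
- **(G3)** For $x\sim\mathcal N(0,I)$, $\Pr(|x^TMx-\operatorname{tr}M|>t)\le2\exp\bigl(-c\min\{t^2/\|M\|^2,\,t/\|M\|_{\rm op}\}\bigr)$ [23].

## 3 Problem formulation

A *batch method* with budget $N$ and tolerance $\tau$ is given $\theta_0$ and accesses $P$ in passes. In a pass it chooses a measurable function $f:\mathbb R^d\to\mathbb R^N$ of at most polynomial growth. It receives a vector $a$, about which it knows only that
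$$|a-\mathbb E_Pf|\le\tau\|f\|_P,\qquad\text{where}\quad \|f\|_P^2:=\sup\nolimits_{|e|=1}\mathbb E_P(e\cdot f)^2.\tag{3.1}$$
Its memory and its computation between passes are unlimited. After $t$ passes it proposes a parameter $\hat\theta_t$.

An E-step, a gradient or a Hessian-vector product takes $O(d^2)$ averages. All derivatives of order $k$ take $O(d^{2k})$.

We say that $\theta$ has *relative stationarity* $\varepsilon$ if $L(\theta)\ge L(\theta_0)$ and $G(\theta)\le\varepsilon\Delta$. The first condition rules out a useless answer: two identical components matching the moments of $P$ are always stationary.

Fix an integer $r\ge3$. We treat three settings, where $\alpha$ is the smaller mixture weight in the hard instance.

| Setting | Methods | Budget $N$ | Tolerance $\tau$ | Weight $\alpha$ |
|---|---|---|---|---|
| A | randomized | $d^3$ | $d^{-1/5}$ | $1/2$ |
| B | randomized | $d^r$ | $d^{-r}$ | $1/d$ |
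| C | deterministic | $d^r$ | $0$ | $d^{-3r}$ |

**Theorem 2.** *Fix a setting and an integer $q\ge q_0(r)$, where $q_0=9$ in setting C. Let $d=T^q$ and $T\to\infty$. There is a starting point $\theta_0$ such that, for every batch method, some distribution $P$ and some answers obeying (3.1) have the following properties. The gap is*
$$\Delta=\bigl(\tfrac5{16}+o(1)\bigr)\frac{\alpha(1-\alpha)}{\log^2T},$$
*and with probability $1-o(1)$ over the randomness of the method:*

1. *For all $t\le T$, $\ L(\hat\theta_t)-L(\theta_0)\le(t/T+o(1))\Delta$.*
2. *For all $t\le T-2$, if $L(\hat\theta_t)\ge L(\theta_0)$, then*
$$G(\hat\theta_t)>\frac{\Delta}{4000\,T}\qquad\text{and}\qquad\|\nabla L(\hat\theta_t)\|^2>\frac{\alpha\Delta}{2000\,T}.$$

*On the same instance, EM run with any answers obeying (3.1) satisfies $L(\theta_t)-L(\theta_0)\ge(t/T-o(1))\Delta$ for all $t\le T$, and $G(\theta_T)=o(\Delta/T)$. The $o(\cdot)$ terms do not depend on the method.*

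Taking $T=\lfloor1/(4000\varepsilon)\rfloor$ and recalling Proposition 1 gives the complexity of the problem.

**Corollary 3.** *EM with exact averages attains relative stationarity $\varepsilon$ within $\lceil1/\varepsilon\rceil$ passes whenever $\Delta<\infty$. In each setting, for small $\varepsilon$, every method needs at least $1/(5000\varepsilon)$ passes on some instance of dimension $\mathrm{poly}(1/\varepsilon)$.*

Setting A also gives a bound for absolute accuracy. On instances with $\Delta\le1$, reaching $\|\nabla L\|^2\le\epsilon$ without losing likelihood takes $\Omega\bigl(1/(\epsilon\log^2(1/\epsilon))\bigr)$ passes.

Section 4 builds the instances and analyzes their likelihood. Section 5 shows how to hide them.

## 4 A likelihood with a cascade

From now on $T$ is large, and constants depend only on $r$ and $q$. A quantity is *negligible* if it is at most $\exp(-c\log^2T)$ for a constant $c>0$. It remains so after multiplication by fixed powers of $T$, $d$ or $1/\alpha$. Put $\bar\alpha=\alpha(1-\alpha)$, $c_0=\frac12\log2-\frac14>0$, and
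$$\eta=\frac1{\sqrt T\log T},\qquad R=T^2,\qquad m=\frac{\bar\alpha\eta}{R^2},\qquad\delta=\bar\alpha\eta^2,\qquad b=\Bigl\lceil\frac{\eta R^2}{16c_0}\Bigr\rceil.$$
Each outlier group will have mass $m$ and displacement $R$. Capturing it changes a covariance by order $\eta$ and the likelihood by order $\delta$.

Let $\Pi$ be the projection onto the first $b$ coordinates. Let $u_{-1},u_0,\dots,u_T$ be orthonormal vectors in $\ker\Pi$, with $u_{-1}$ and $u_0$ fixed. For $0\le k\le T$ set
$$v_k=(u_{k-1}+u_k)/\sqrt2,\qquad V_k=v_kv_k^T,\qquad V_J=\sum\nolimits_{k\in J}V_k.$$
The inner product $\langle V_k,V_l\rangle$ equals $1$ if $k=l$, equals $\frac14$ if $|k-l|=1$, and is zero otherwise. Also $\sum_kV_k\preceq2I$. We pad vectors and matrices with zeros when they act on $\mathbb R^{d+1}$.

The two clusters are $\gamma_1=\mathcal N(0,I+\Pi+\eta V_0)$ and $\gamma=\mathcal N(0,I)$. The starting point $\theta_0$ is the parameter of
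$$P_0=\alpha\gamma_1+(1-\alpha)\gamma.$$
For a unit vector $v$, let $\nu_v=\frac12[\mathcal N(Rv,I)+\mathcal N(-Rv,I)]$, and write $\nu_k=\nu_{v_k}$. We call a probability measure
$$P=P_0+m\sum\nolimits_{k=1}^T\nu_k'+h\gamma\tag{4.1}$$
*admissible* if:

- (a) each $\nu_k'$ is $\nu_k$ restricted to a set whose complement has negligible $\nu_k$-mass;
- (b) $|h|\le\frac14$ and $\|h\|_{L^2(\gamma)}^2\le\alpha$;
- (c) $\|\mathbb E_Pyy^T-\mathbb E_{P_0}yy^T\|$ is negligible.

Throughout this section $P$ is admissible. The function $h$ is chosen in Section 5.

It helps to rescale the first component. Let $W=I-(1-2^{-1/2})\Pi$, and put
$$\tilde S_1=WS_1W,\qquad\tilde S_2=S_2,\qquad X_j=I-\tilde S_j^{-1},\qquad Y_1=Wyy^TW-I,\qquad Y_2=yy^T-I.$$
Call $\theta$ *moderate* if $\|X_j\|$, $D(I,\tilde S_j)$ and $\log(1/\beta_j)$ are all at most $\sqrt T$ for $j=1,2$. The moderate parameters form a compact set that does not depend on $u_1,\dots,u_T$. Our first lemma shows that no other parameters matter.

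**Lemma 4.** *Suppose $\mathbb E_P\log(p_\theta+e^{-T}P_0)\ge L(\theta_0)-\alpha$, which holds in particular if $L(\theta)\ge L(\theta_0)$. Then $\theta$ is moderate, after exchanging its components if necessary.*

*Proof.* For nonnegative functions let $\mathrm{KL}(f,g)=\int(f\log(f/g)-f+g)$. The integrand is subadditive in $(f,g)$, at most $(f-g)^2/g$, and at least $f(\log(f/g)-1)_+$. Put $\Lambda=T\eta=\sqrt T/\log T$. Then
$$\begin{aligned}\mathrm{KL}(P,P_0)&\le\mathrm{KL}(P_0+h\gamma,\,P_0-Tm\gamma)+m\sum\nolimits_k\mathrm{KL}(\nu_k',\gamma)\\&\le4\|h+Tm\|^2_{L^2(\gamma)}+Tm(R^2/2+1)\le9\alpha+\alpha\Lambda.\end{aligned}$$
The function $\bar p=p_\theta+e^{-T}P_0$ has mass at most $1+e^{-T}$. The hypothesis therefore gives $\mathrm{KL}(P,\bar p)\le2\alpha\Lambda$.

Let $(\kappa,Q)$ be either $(\alpha,\gamma_1)$ or $(\frac14,\gamma)$. Since $P\ge\kappa Q$,
$$\mathbb E_Q\bigl(\log(\kappa Q/\bar p)-1\bigr)_+\le2\alpha\Lambda/\kappa\le4\Lambda.$$
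So $\log(\kappa Q/\bar p)\le8\Lambda+1$ with $Q$-probability at least $\frac12$.

Write $\bar p=\sum_{j=1}^3\beta_j\phi_j$, with $\beta_3=e^{-T}$ and $\phi_3=P_0$. Because $\log(1/\kappa)=O(\log T)$, there is a $j$ for which $F=\log(Q/\phi_j)$ satisfies
$$Q(F\le9\Lambda+\log\beta_j)\ge\tfrac16.$$
On the other hand, $\mathbb E_Qe^{-F}\le1$ gives $Q(F<-3)<\frac1{12}$. It follows that $\log(1/\beta_j)\le9\Lambda+3$, which excludes $j=3$, and that $Q(|F|\le9\Lambda)\ge\frac1{12}$. As $F$ is quadratic, (G2) yields $\mathbb E_QF=O(\Lambda)$.

Thus $D(I+\eta V_0,WS_iW)=O(\Lambda)$ for some $i$, and $D(I,S_j)=O(\Lambda)$ for some $j$. By (2.1),
$$\|I-(WS_iW)^{-1}\|=O(\Lambda),\qquad\|I-S_j^{-1}\|=O(\Lambda).$$
The leading $b\times b$ block of $(WS_iW)^{-1}$ is twice that of $S_i^{-1}$. So $i=j$ would force $\sqrt b=O(\Lambda)$, which is false. Relabel so that $i=1$ and $j=2$. Then (2.2) gives $D(I,\tilde S_1)=O(\Lambda)$. Since $\Lambda=o(\sqrt T)$, the parameter is moderate. ∎

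At a moderate parameter, the two clusters are assigned to their own components. The assignment of the $k$th outlier group is decided by one number,
$$z_k(\theta):=\langle X_1-X_2,V_k\rangle/\eta.$$
Let $\ell=\log(w_1/w_2)$ be the log-odds, let $\lambda_k=\int w_1\,d\nu_k'$ be the captured fraction of group $k$, and put $\iota=(\log T)/T$.

**Lemma 5.** *Let $\theta$ be moderate.*

1. *The functions $w_1$ and $\log(1+e^{\ell})$ are negligible in $L^2(\gamma)$. The functions $w_2$ and $\log(1+e^{-\ell})$ are negligible in $L^2(\gamma_1)$.*
2. *$\|\ell-\frac12\eta R^2(z_k-\frac18)\|_{L^2(\nu_k)}=O(\iota\eta R^2)$.*
3. *If $z_k\ge\frac3{16}$, then $\lambda_k=1-O(\iota^2)$. If $z_k\le\frac1{16}$, then $\lambda_k=O(\iota^2)$.*

*Proof.* The means of $(Y_1,Y_2)$ are $(-\Pi/2,0)$ under $\gamma$ and $(\eta V_0,\Pi+\eta V_0)$ under $\gamma_1$. For symmetric $B$ with $\|B\|\le1$, the variance of $\langle B,Y_j\rangle$ is $O(1)$ under both measures. Shifting $x$ by $\pm Rv_k$ adds $R^2\langle B,V_k\rangle$ and a term of $L^2$ norm $O(R)$. Since $b\le R^2$,
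$$\|\langle B,Y_j\rangle\|_{L^2(\gamma+\gamma_1)}=O(\sqrt b),\qquad\|\langle B,Y_j-R^2V_k\rangle\|_{L^2(\nu_k)}=O(R).\tag{4.2}$$

From the definition of $\phi_S$,
$$\ell=\ell_0+\tfrac12\langle X_1,Y_1\rangle-\tfrac12\langle X_2,Y_2\rangle+\log\frac{\beta_1}{\beta_2}-D(I,\tilde S_1)+D(I,\tilde S_2),$$
where $\ell_0=\frac14|\Pi x|^2-\frac b2\log2$. The mean of $\ell_0$ is $-c_0b$ under $\gamma$ and $\nu_k$, and $\frac12(1-\log2)b$ under $\gamma_1$. Its variance is $O(b)$ in each case.

Under $\gamma$ and $\gamma_1$, (4.2) shows that $\ell$ is within $O(\sqrt{Tb})$ of these means in $L^2$. Since $b/\sqrt{Tb}\ge T$, part 1 follows from (G1) and Cauchy–Schwarz.

Under $\nu_k$, the function $\ell$ is within $O(\sqrt TR)=O(\iota\eta R^2)$ of $\frac12\eta R^2z_k-c_0b$. As $c_0b=\eta R^2/16+O(1)$, this proves part 2. Part 3 follows by Chebyshev's inequality. ∎

We can now evaluate the likelihood. For $J\subseteq[T]$, let $\theta^J$ have weights $(\alpha,1-\alpha)$ and matrices $\tilde S_j=I+M_j^J$, where
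$$M_1^J=\eta V_0+(1-\alpha)\eta V_J,\qquad M_2^J=-\alpha\eta V_J.$$
Each $\theta^J$ is moderate, and $\theta^\emptyset=\theta_0$.

**Lemma 6.** *For every moderate $\theta$,*
$$L(\theta)-L(\theta_0)=\max_{J\subseteq[T]}\Bigl\{\delta\bigl(\tfrac14\|V_J\|^2-\tfrac1{16}|J|\bigr)-\mathcal D(\theta^J,\theta)\Bigr\}+o(T\delta).$$
*Up to the same error, the maximum is attained at $J=\{k\in[T]:z_k>\frac18\}$.*

*Proof.* Split $P$ into $\alpha\gamma_1$ and $P-\alpha\gamma_1$. On the first part write $\log p_\theta=\log(\beta_1\phi_{S_1})+\log(1+e^{-\ell})$. On the second write $\log p_\theta=\log(\beta_2\phi_{S_2})+\log(1+e^{\ell})$. By (c), the second part has the same moments of order at most two as $(1-\alpha)\gamma$, up to negligible error. Lemma 5 and the identity $m\eta R^2=\delta$ now give
$$L(\theta)=L_\circ-\mathcal D(\theta_0,\theta)+\frac\delta2\sum_{k=1}^T\bigl(z_k-\tfrac18\bigr)_++O(T\iota\delta),\tag{4.3}$$
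where $L_\circ$ does not depend on $\theta$. In particular, $L(\theta_0)=L_\circ+o(T\delta)$.

By (2.2), for every $J$,
$$\frac\delta2\sum_{k\in J}z_k-\mathcal D(\theta_0,\theta)=\alpha\bigl[\psi(M_1^J)-\psi(\eta V_0)\bigr]+(1-\alpha)\psi(M_2^J)-\mathcal D(\theta^J,\theta).$$
The matrices on the right have operator norm $O(\eta)$, so $\psi(M)=(\frac14+O(\eta))\|M\|^2$. The $\psi$ terms therefore sum to $\frac\delta4\|V_J\|^2+o(T\delta)$. Substitute this into (4.3), using $\sum_k(z_k-\frac18)_+=\max_J\sum_{k\in J}(z_k-\frac18)$. ∎

The EM update has an equally simple form.

**Lemma 7.** *For every moderate $\theta$, we have $\beta_1^+=\alpha(1+O(\eta/T))$ and, with errors in Frobenius norm,*
$$\tilde S_1^+=I+\eta V_0+(1-\alpha)\eta\sum_{k=1}^T\lambda_kV_k+O(\eta/T),\qquad\tilde S_2^+=I-\alpha\eta\sum_{k=1}^T\lambda_kV_k+O(\alpha\eta/T).$$
*Consequently, with $\lambda_0=1$ and $\lambda_{T+1}=0$,*
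$$z_k(\theta^+)=\tfrac14\lambda_{k-1}+\lambda_k+\tfrac14\lambda_{k+1}+o(1).\tag{4.4}$$
*These formulas remain valid if $\mathbb E_Pw_1$ and $\mathbb E_P[w_jY_j]$ are computed with errors at most $\alpha\eta/T$.*

*Proof.* The update is $\tilde S_j^+=I+\mathbb E_P[w_jY_j]/\beta_j^+$. By (4.2) and duality,
$$\int w_1Y_j\,d\nu_k'=\lambda_kR^2V_k+O(R).$$
Using Lemma 5(1), condition (c) and $TmR\le\alpha\eta/T$, we obtain $\mathbb E_Pw_1=\alpha+O(Tm)$ and
$$\mathbb E_P[w_1Y_1]=\alpha\eta V_0+\bar\alpha\eta\sum\nolimits_k\lambda_kV_k+O(\alpha\eta/T),\qquad\mathbb E_P[w_2Y_2]=-\bar\alpha\eta\sum\nolimits_k\lambda_kV_k+O(\alpha\eta/T).$$
Dividing by the weights gives the first claim. Since $\|\tilde S_j^+-I\|_{\rm op}=O(\eta)$, we have $X_j^+=\tilde S_j^+-I+O(\eta^2)$ in operator norm. This gives (4.4). ∎

Equation (4.4) describes the cascade. Capturing group $k-1$ raises $z_k$ to about $\frac14$, which is above the threshold $\frac18$. The process therefore cannot come to rest halfway.

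**Proposition 8.** *We have $\Delta=(\frac5{16}+o(1))T\delta$. Moreover:*

1. *If $\theta$ is moderate and $z_k\le\frac18$ for all $k>t$, then $L(\theta)-L(\theta_0)\le(t/T+o(1))\Delta$.*
2. *If $\theta$ is moderate and $z_k<\frac3{16}$ for some $k\in[T]$, then $G(\theta)>\Delta/(4000T)$ and $\|\nabla L(\theta)\|^2>\alpha\Delta/(2000T)$.*
3. *EM started at $\theta_0$, with errors as in Lemma 7, satisfies $L(\theta_t)-L(\theta_0)\ge(t/T-o(1))\Delta$ for $t\le T$, and $G(\theta_T)=o(\Delta/T)$.*

*Proof.* We have $\|V_J\|^2\le\frac32|J|$, with equality up to $\frac12$ when $J$ is an interval. Lemmas 4 and 6 then give the upper bound on $\Delta$, and $\theta=\theta^{[T]}$ gives the lower bound. In part 1 the set $\{k:z_k>\frac18\}$ has at most $t$ elements, so Lemma 6 applies again.

For part 2, take the least $k$ with $z_k<\frac3{16}$. Then $\lambda_{k-1}=1-o(1)$, so $z_k(\theta^+)\ge\frac14-o(1)$ by (4.4). Hence $\|X_j^+-X_j\|\ge\eta/33$ for some $j$. The eigenvalues of $\tilde S_j^+$ are $1+o(1)$, so $\rho(S_j^+,S_j)\ge\eta/34$. Since $\beta_j^+\ge(1-o(1))\alpha$, (2.1) and the formula for the gradient give
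$$G(\theta)\ge10^{-4}\alpha\eta^2,\qquad\|\nabla L(\theta)\|\ge\alpha\eta/70.$$
Both claims follow from $\alpha\eta^2\ge3\Delta/T$.

For part 3, we show by induction that $\theta_t$ equals $\theta^{[t]}$ up to errors of the sizes in Lemma 7. If this holds at time $t$, then $\theta_t$ is moderate. Also $z_k\ge\frac14-o(1)$ for $k\le t+1$, and $z_k=o(1)$ for larger $k$. Lemma 5 gives $\lambda_k=\mathbf 1\{k\le t+1\}+O(\iota^2)$. These deviations change $\sum_k\lambda_kV_k$ by $O(\sqrt T\iota^2)=o(1/T)$, so Lemma 7 gives the claim at time $t+1$. Errors do not accumulate, because Lemma 7 is uniform over moderate parameters.

The same argument shows that $\theta_T^+$ is equally close to $\theta^{[T]}$. By (2.1), both $\mathcal D(\theta^{[t]},\theta_t)$ and $G(\theta_T)$ are $O(\delta/T^2)$. Lemma 6 finishes the proof. ∎

These instances have no bad stationary point above the starting likelihood. By part 2, a stationary point there has captured every group. By Lemmas 7 and 6, its likelihood is then within $o(\Delta)$ of the maximum.

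## 5 Lower bounds for batch methods

It remains to choose $h$ so that each pass reveals only one new direction. We pair each group $\nu_v$ with a correction $c_v\gamma$ that cancels it. We use the following moment bound: if $v$ is uniform on the unit sphere of a $d'$-dimensional subspace, then
$$\mathbb E(v\cdot x)^{2j}\le(2j-1)!!\,(|x|^2/d')^j.\tag{5.1}$$
In the next two lemmas $v$ has this distribution, with $d'\ge d-R^2$.

### 5.1 Inexact averages

Let $\mathrm{He}_j$ be the Hermite polynomials. The density of $\nu_v$ with respect to $\gamma$ is $\sum_{j\text{ even}}R^j\mathrm{He}_j(v\cdot x)/j!$, and this series converges in $L^2(\gamma)$.

**Lemma 9.** *Fix an even $s\ge2$, and let $c_v$ be the sum of the terms of this series with $j\le s$. For every $f:\mathbb R^d\to\mathbb R^N$ of polynomial growth,*
$$\mathbb E_v\Bigl|\int f\,d(\nu_v-c_v\gamma)\Bigr|\le C_s\|f\|_\gamma N^{1/4}(R^4/d)^{(s+2)/4}.$$

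*Proof.* The operator $\Phi\xi=\int f\xi\,d\gamma$ maps $L^2(\gamma)$ to $\mathbb R^N$ and has norm $\|f\|_\gamma$. Put $\xi_j(v)=\mathrm{He}_j(v\cdot x)/\sqrt{j!}$, so that $\langle\xi_j(v),\xi_j(v')\rangle=(v\cdot v')^j$. Let $v'$ be an independent copy of $v$. Cauchy–Schwarz in the Hilbert–Schmidt inner product and (5.1) give
$$\mathbb E|\Phi\xi_j|^2=\langle\Phi^*\Phi,\ \mathbb E\,\xi_j\otimes\xi_j\rangle\le\sqrt N\|f\|_\gamma^2\bigl(\mathbb E(v\cdot v')^{2j}\bigr)^{1/2}\le\sqrt N\|f\|_\gamma^2\bigl(j!\,(4/d)^j\bigr)^{1/2}.$$
The integral in the lemma is the sum of $R^j\Phi\xi_j/\sqrt{j!}$ over even $j>s$. Its expected norm is therefore at most
$$\|f\|_\gamma N^{1/4}\sum\nolimits_{j\ge s+2}(4R^4/d)^{j/4}.$$
This geometric series has ratio $o(1)$. ∎

### 5.2 Exact averages

For exact answers, the correction must depend on the queries. Let $\nu_v'$ be $\nu_v$ restricted to the ball $|x|^2\le d+d/R^2$. Under $\nu_v$, the variable $|x|^2$ has mean $d+R^2$ and variance $O(d)$. Since $d\ge T^9$, (G1) shows that the discarded mass is negligible.

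**Lemma 10.** *Let $\mathcal F\subset L^1(\gamma)$ be a finite-dimensional subspace. For every $v$ there is a bounded function $c_v$ with*
$$\int\varphi\,d(\nu_v'-c_v\gamma)=0\qquad\text{for all }\varphi\in\mathcal F.$$
*If $c_v$ is chosen with least supremum norm, then $\mathbb E_v\|c_v\|_\infty\le8\dim\mathcal F$.*

*Proof.* On the ball, (5.1) bounds the average density of $\nu_v'$ with respect to $\gamma$ by
$$e^{-R^2/2}\,\mathbb E_v\cosh(Rv\cdot x)\le\exp\Bigl(\frac{R^2(|x|^2-d')}{2d'}\Bigr)\le e^2<8.$$
Choose an Auerbach basis $(\varphi_i)$ of $\mathcal F$, that is, a basis of unit vectors whose coefficient functionals have norm one. The functional $\varphi\mapsto\int\varphi\,d\nu_v'$ has norm at most $\sum_i\int|\varphi_i|\,d\nu_v'$ on $\mathcal F$. The expectation of this sum is at most $8\dim\mathcal F$. By Hahn–Banach, the functional is represented by an element of $L^\infty(\gamma)$ with the same norm. ∎

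### 5.3 Proof of Theorem 2

Draw $u_1,\dots,u_T$ successively, each uniform on the unit vectors of $\ker\Pi$ orthogonal to its predecessors. Given $u_1,\dots,u_t$, each $v_k$ with $k\ge t+2$ is uniform on the sphere of a subspace of dimension $d'\ge d-R^2$.

We will define signed measures $g_k=\nu_k'-c_k\gamma$, with $g_k$ determined by $u_1,\dots,u_k$. Simulate the method by answering its $t$th query $f_t$ with
$$a_t=\int f_t\,d\Bigl(P_0+m\sum\nolimits_{k\le t}g_k\Bigr).\tag{5.2}$$
Given the method's coins, $f_t$ then depends only on $u_1,\dots,u_{t-1}$, and $\hat\theta_t$ depends only on $u_1,\dots,u_t$.

*The simulated method makes slow progress.* Suppose that $\hat\theta_t$ is moderate in one of its two labelings, and let $k\ge t+2$. Bounding the trace norm of $X_1-X_2$ by its Frobenius norm gives
$$\mathbb E\bigl[\,|z_k(\hat\theta_t)|\ \big|\ u_1,\dots,u_t\bigr]\le\frac{\sqrt{d+1}\,\|X_1-X_2\|}{\eta d'}=O\Bigl(\frac{T\log T}{\sqrt d}\Bigr).$$
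By Markov's inequality and a union bound, with probability $1-o(1)$ we have $z_k(\hat\theta_t)\le\frac18$ for all such $t$ and $k$. On this event, Lemma 4 and Proposition 8 give conclusions 1 and 2 for any admissible $P$. It remains to find an admissible $P$ for which the answers (5.2) obey (3.1).

*Settings A and B.* Take $\nu_k'=\nu_k$, and take $c_k$ from Lemma 9, with $s=2$ in A and $s=6r$ in B. Let $\tilde h=-m\sum_kc_k$.

In setting A,
$$\tilde h=-Tm-\tfrac12\bar\alpha\eta\,\langle V_{[T]},xx^T-I\rangle.$$
The matrix $\eta V_{[T]}$ has Frobenius norm $O(1/\log T)$ and operator norm $O(\eta)$. Thus $\|\tilde h\|_2=O(1/\log T)$, and (G3) shows that $\Omega=\{|\tilde h|>\frac18\}$ has negligible $\gamma$-mass.

In setting B, $\|\tilde h\|_2=O(\alpha TR^s)=o(\sqrt\alpha)$ when $q$ is large. Here (G1) gives the same conclusion about $\Omega$.

In both cases put
$$h=\tilde h\,\mathbf 1_{\Omega^c}+\int_\Omega\tilde h\,d\gamma.$$
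Then $h$ has the same mean as $\tilde h$, and $\|h-\tilde h\|_2$ is negligible by (G1). Each $g_k$ annihilates polynomials of degree at most two. Hence (4.1) is an admissible probability measure.

The error of the answer in pass $t$ satisfies
$$|a_t-\mathbb E_Pf_t|\le m\sum_{k>t}\Bigl|\int f_t\,dg_k\Bigr|+\|f_t\|_\gamma\|h-\tilde h\|_2.$$
For $k>t$, the vector $v_k$ is uniform given $u_1,\dots,u_{t-1}$, so Lemma 9 applies. The probability that the error exceeds $\frac\tau4\|f_t\|_\gamma$ in some pass is at most
$$CT^2N^{1/4}(R^4/d)^{(s+2)/4}/\tau.$$
This equals $CT^{10}d^{-1/20}$ in A and $CT^{2s+6}d^{-(r+2)/4}$ in B, so it is $o(1)$ for large $q$. Since $P\ge\gamma/4$, we have $\|f_t\|_\gamma\le2\|f_t\|_P$. Thus, with probability $1-o(1)$, all answers obey (3.1) with half the tolerance to spare.

By averaging, some fixed choice of $u_1,\dots,u_T$ has failure probability $o(1)$ over the coins. Whenever a simulated answer would violate (3.1), we return the exact average instead.

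*Setting C.* Let $\mathcal F_k$ be the span of the coordinates of $f_1,\dots,f_{k-1}$ and the polynomials of degree at most two. Its dimension is at most $2TN$. Take $\nu_k'$ and $c_k$ from Lemma 10 applied to $\mathcal F_k$, and put $h=-m\sum_kc_k$.

For $k\ge2$, the space $\mathcal F_k$ depends only on $u_1,\dots,u_{k-2}$. Hence $\mathbb E\|c_k\|_\infty\le16TN$. The same bound holds for $k=1$: the space $\mathcal F_1$ is rotation invariant, so $\|c_v\|_\infty$ does not depend on $v$. With probability $1-o(1)$, therefore,
$$\|h\|_\infty\le mT^3N\le\alpha N\le\sqrt\alpha.$$
Each $g_k$ annihilates polynomials of degree at most two, so $P$ is admissible on this event.

By construction, $\int f_t\,dg_k=0$ whenever $k>t$. Every answer (5.2) therefore equals $\mathbb E_Pf_t$ exactly. Fix any $u_1,\dots,u_T$ for which this event and the slow-progress event both hold. The vectors can be chosen one at a time by the method of conditional expectations, so the method need not be measurable.

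*The behavior of EM.* An EM step uses the query $f=(w_1,w_1Y_1,w_2Y_2)$, which fits within the budget. By (4.2), $\|f\|_P=O(R^2)$. For large $q$ the permitted error is thus $o(\alpha\eta/T)$, and Proposition 8(3) applies. ∎

### 5.4 Finite samples

We now pass to the penalized objective of [15]. Fix $\zeta\ge0$, $\rho_0>0$ and $\Psi\succ0$. For an empirical distribution $P_n$, let
$$L_n(\theta)=\mathbb E_{P_n}\log p_\theta+\frac1n\sum\nolimits_j\Bigl[\zeta\log\beta_j-\frac{\rho_0}2\bigl(\log\det S_j+\operatorname{tr}(\Psi S_j^{-1})\bigr)\Bigr].$$
Define EM and $G$ through the penalized surrogate.

**Corollary 11.** *In settings A and B, Theorem 2 holds for $L_n$ on a finite data set.*

*Proof.* Draw $n$ independent points from the distribution $P$ constructed above. Let $n\to\infty$ with $T$ fixed. In this proof, constants may depend on $T$, and statements about the sample hold almost surely for large $n$.

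We first show that $L_n(\theta)\ge L_n(\theta_0)$ forces $\theta$ to be moderate, up to relabeling. Let $\omega$ be the minimum of 1 and the eigenvalues of $S_1$ and $S_2$. Then
$$L_n(\theta)\le C\bigl(1+\log(1/\omega)\bigr)-c/(n\omega),$$
so $\omega\ge n^{-2}$. Since also $\max_i|x_i|^2\le C\log n$, the function $F_\theta=\log(p_\theta/P_0+e^{-T})$ lies between $-T$ and $C\log n$ on the sample.

The sets $\{F_\theta>t\}$ are defined by one formula in polynomials and exponentials, so they form a VC class [20, 28]. Their empirical probabilities are therefore uniformly accurate to $O(\sqrt{\log n/n})$. Integrating over $t$, and using that the penalty is at most $C/n$, gives
$$\mathbb E_PF_\theta\ge\mathbb E_{P_n}F_\theta-o(1)\ge-o(1).$$
The hypothesis of Lemma 4 thus holds for large $n$.

On the compact set of moderate parameters, $L_n$, its gradient, the EM map and $G$ converge uniformly to their population versions. The simulation (5.2) does not use the sample, and its answers have half the tolerance to spare. By the law of large numbers, they obey (3.1) for $P_n$ when $n$ is large. The conclusions of Theorem 2 therefore carry over, and averaging fixes one sample. ∎

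## 6 Conclusions and future work

Fitting a Gaussian mixture to relative stationarity $\varepsilon$ takes $\Theta(1/\varepsilon)$ batch passes in the worst case, and EM attains this bound. Momentum, line searches, higher derivatives and a better geometry cannot improve it. A dimension-free proof of the speedups seen in practice must use properties of the data.

The result has limits. The hard distributions are perturbed Gaussian mixtures, and their dimension is a large power of $1/\varepsilon$. In settings B and C, one weight and the gap $\Delta$ are inverse polynomial. The errors in settings A and B are chosen adversarially. Methods that store or resample individual observations, including stochastic gradient descent, lie outside the access model.

Three questions remain open. One is the pass complexity in fixed dimension. Another is whether higher-order methods can improve on EM when all weights are bounded below. The third is whether EM remains optimal when the data come exactly from a Gaussian mixture.
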